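\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mat}{\mathrm{mat}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}

\title{On the Large Deviations of the Crossmatch Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{AP} proved a law of large numbers for the crossmatch statistic and other graph-based two-sample statistics, for densities on $\bbR^d$. For the crossmatch statistic, we strengthen it to a large deviation principle with an explicit rate function, valid for any two distributions on any separable metric space. The same function bounds the deviations for every regular graph with short edges. This yields the exact type II error exponent of the crossmatch test against every fixed alternative. For smooth alternatives on $\bbR^d$, we also find the order of the typical error in the law of large numbers.
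\end{abstract}

\section{Introduction}

The two-sample problem asks whether independent samples $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$ come from the same distribution. Many tests build a directed graph on the $t=m+n$ observations without looking at their origin, and reject when the number $\chi$ of edges joining the two samples is small. Joining consecutive order statistics gives the runs test of \citet{WW}. In higher dimensions one can use the minimum spanning tree \citep{FR}, the nearest-neighbor graph \citep{Sch} or the shortest Hamiltonian path \citep{BMG}. The crossmatch test of \citet{Ros} uses a matching of minimum total length, each pair counting as two directed edges.

Let $m/t\to p\in(0,1)$ and $q=1-p$. Building on \citet{HP}, \citet{AP} study graphs on $\bbR^d$ with bounded degrees, typical out-degree $\delta$ and typical edge length $O(t^{-1/d})$. For Lebesgue densities $f$ and $g$, their main theorem is the limit
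\begin{equation}\label{lln}
\frac{\chi}{\delta t}\to\tau:=\int\frac{2pq\,fg}{pf+qg}.
\end{equation}
They deduce that the crossmatch test is consistent.

This limit has since been extended to several samples \citep{MAZB}, to classes of graphs on metric spaces \citep{HS}, to nearest-neighbor graphs of growing degree \citep{HS,Ath}, and to optimal derangements and Hamiltonian cycles \citep{GSBG}. Less is known about the error in \eqref{lln}. \citet{Bha} proves central limit theorems under alternatives for stabilizing graphs. For the crossmatch statistic, \citet{MAZB} prove one that is centered at a conditional mean given the pooled sample. Exact error exponents are known for kernel tests \citep{ZCCY}. We know of no such result, nor of any exponential bound under general alternatives, for the crossmatch test. One obstacle is that moving a single observation can rearrange much of an optimal matching.

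We determine the exact exponential rate in \eqref{lln} for this test. For any two distributions on a separable metric space, $\chi/t$ satisfies a large deviation principle with rate function
\begin{equation}\label{Imat}
I_\mat(x)=\sup_{\theta,s\in\bbR}\Big\{\theta x+ps-\log\int\sqrt{p^2f^2e^{2s}+2pq\,fg\,e^{s+2\theta}+q^2g^2}\Big\},
\end{equation}
where the densities and the integral refer to any dominating measure. The metric and the dimension do not appear. At any fixed level, the type II error is $\exp(-tI_\mat(2pq)+o(t))$.

These facts come from results on general graphs. Theorem~\ref{thm:lln} is an exponential form of \eqref{lln} that needs no densities, no bounded degrees and no rate for the edge lengths. Theorem~\ref{thm:ldp} gives the large deviations. It shows that \eqref{Imat} is the best rate that holds for all regular graphs with short edges, and it also gives the exact rate for the runs test. Theorem~\ref{thm:clt} shows that, for smooth alternatives on $\bbR^d$, the typical error in \eqref{lln} for matchings is of order $t^{-1/2}\vee t^{-2/d}$. Theorem~\ref{thm:exp} gives the error exponents. Nearest-neighbor graphs and spanning trees are not regular, and we do not find their rate functions.

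\section{Setting}

Let $P,Q$ be Borel probability measures on a separable metric space $(S,\rho)$, and let $m=m_t$ satisfy $m/t\to p\in(0,1)$. Put $\mu=pP+qQ$. From now on $f,g$ are the densities of $P,Q$ with respect to $\mu$, chosen so that $\eta:=pf=1-qg$ takes values in $[0,1]$. With $w(u)=2u(1-u)$,
\[
\tau=\int w(\eta)\dd\mu=2pq-2\int(\eta-p)^2\dd\mu ,
\]
so $\tau<2pq$ exactly when $P\ne Q$. We say that $P$ and $Q$ \emph{overlap} if they are not mutually singular. In that case we fix $\zeta>0$ such that $B=\{\zeta\le\eta\le1-\zeta\}$ has $\mu(B)>0$.

List the pooled sample in uniformly random order as $\bZ=(Z_1,\dots,Z_t)$. The label $L_i$ is $1$ if $Z_i$ is an $X$ and $0$ otherwise, and $\eta_i=\eta(Z_i)$. A \emph{graph construction} $\cG$ assigns, measurably, a simple directed graph on $[t]=\{1,\dots,t\}$ to each element of $S^t$. Ties may be broken using the indices. The length of an edge $i\to j$ is $\rho(Z_i,Z_j)$. Given a nominal out-degree $\delta=\delta_t\in\{1,2,\dots\}$, we study
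\[
T_t=\frac{\chi}{\delta t},\qquad \chi=\#\{i\to j: L_i\ne L_j\}.
\]

We write $\P$ for this model. As in \citet{HP}, we compare it with a mixture model $\P_\circ$, in which the $(Z_i,L_i)$ are IID, $Z_i\sim\mu$ and $\P_\circ(L_i=1\mid Z_i)=\eta_i$. With $N=\sum_iL_i$,
\begin{equation}\label{cond}
\P=\P_\circ(\,\cdot\mid N=m),\qquad \P_\circ(N=m)=e^{-o(t)},
\end{equation}
the second relation by Stirling's formula. Events $\Omega_t$ are called \emph{negligible} if $t^{-1}\log\P_\circ(\Omega_t)\to-\infty$. The same limit then holds under $\P$. The letters $c,C$ denote positive constants that do not depend on $t$.

We will use one elementary bound several times. For all $\eps,M>0$ there is $v>0$ such that, for all Borel $\xi:S\to[0,1]$ and all $t$,
\begin{equation}\label{chernoff}
\int\xi\dd\mu\le v\quad\Longrightarrow\quad\P_\circ\Big(\sum_i\xi(Z_i)>\eps t\Big)\le e^{-Mt}.
\end{equation}
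Indeed, the probability is at most $e^{-b\eps t}(1+ve^b)^t$ for $b>0$, and we take $b=(M+1)/\eps$ and $v=e^{-b}$.

\section{Large deviations for general graphs}

\subsection{Exponential convergence}

Let $\Delta_i^{\rm out}$ be the out-degree of $i$, let $\Delta_i$ be its total degree (in plus out), and let $\ell_t(r)$ be the number of edges longer than $r$. Define
\[
D_t(\kappa,r)=\frac1{\delta t}\Big[\sum_i|\Delta_i^{\rm out}-\delta|+\sum_i\Delta_i\IND{\Delta_i>\kappa\delta}+\ell_t(r)\Big].
\]

\begin{thm}\label{thm:lln}
For all $\eps>0$ and $\kappa\ge1$ there are $r,c,t_0>0$ such that, for every graph construction, every $\delta$ and every $t\ge t_0$,
\[
\P\big(|T_t-\tau|>\eps+D_t(\kappa,r)\big)\le e^{-ct}.
\]
\end{thm}

Thus, if for some $\kappa$ and all $r>0$ we have $D_t(\kappa,r)\to0$ in probability, almost surely, or exponentially fast in probability, then $T_t\to\tau$ in the same sense.

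The next lemma takes the place of the Lebesgue differentiation argument of \citet{AP}. Approximation by continuous functions is a standard device here; see \citet{Sto} and \citet{DGS}.

\begin{lem}\label{lem:short}
Let $\phi:S\to[0,1]$ be Borel and let $\eps,M>0$. There is $r>0$ such that, for all $t$, the following holds with $\P_\circ$-probability at least $1-e^{-Mt}$. Every directed graph on $[t]$ with maximum total degree $\Delta$ and no edge longer than $r$ satisfies
\[
\sum_{i\to j}|\phi(Z_i)-\phi(Z_j)|\le\eps\Delta t.
\]
\end{lem}

\begin{proof}
Take $v$ from \eqref{chernoff} for $\eps/2$ and $M$. Bounded Lipschitz functions are dense in $L^1(\mu)$, so there is a $K$-Lipschitz $\tilde\phi:S\to[0,1]$, for some $K>0$, with $\int|\phi-\tilde\phi|\dd\mu\le v$. The graph has at most $\Delta t/2$ edges, so the sum is at most $\Delta\sum_i|\phi-\tilde\phi|(Z_i)+Kr\Delta t/2$. Take $r=\eps/K$.
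\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
By \eqref{cond} it suffices to work under $\P_\circ$. Take $r$ from Lemma~\ref{lem:short} for $\phi=\eta$, $\eps/(3\kappa)$ and $M=1$. Call an edge good if its length is at most $r$ and both its endpoints have total degree at most $\kappa\delta$, and bad otherwise. Let $C_{ij}=\IND{L_i\ne L_j}$ and $h_{ij}=\E_\circ[C_{ij}\mid\bZ]=\eta_i+\eta_j-2\eta_i\eta_j$. Then
\begin{align*}
\chi-\delta t\tau={}&\sum_{\rm good}(C_{ij}-h_{ij})+\sum_{\rm good}(h_{ij}-w(\eta_i))+\delta\sum_i(w(\eta_i)-\tau)\\
&+\sum_{\rm bad}(C_{ij}-w(\eta_i))+\sum_i(\Delta_i^{\rm out}-\delta)w(\eta_i).
\end{align*}
The second line is at most $\delta tD_t(\kappa,r)$ in absolute value. Each term on the first line exceeds $\eps\delta t/3$ in absolute value with probability at most $2e^{-ct}$, where $c$ depends only on $\eps$ and $\kappa$. For the first term, condition on $\bZ$ and apply McDiarmid's inequality: the labels are independent, and each affects the sum by at most $\kappa\delta$. For the second, use $|h_{ij}-w(\eta_i)|\le|\eta_i-\eta_j|$ and Lemma~\ref{lem:short}. For the third, use Hoeffding's inequality.
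\end{proof}

\begin{rem}
The hypotheses of Theorem~1 in \citet{AP} imply that $D_t(\kappa,r)\to0$ in probability, for some $\kappa$ and all $r$, for an IID sample from $(mP+nQ)/t$. If $P$ and $Q$ overlap, this transfers to $\P$. Indeed, defining $\P_\circ$ with $m/t$ in place of $p$, the likelihood ratio of $\bZ$ is $\P_\circ(N=m\mid\bZ)/\P_\circ(N=m)\le C\{t/\sum_iw(\eta_i)\}^{1/2}$, which is bounded in probability. So Theorem~\ref{thm:lln} recovers \eqref{lln} in probability.

Under those hypotheses alone, neither qualification can be dropped. Let $d\ge2$, and alter the optimal matching on an event whose probability vanishes under IID sampling. If $P=Q$ is uniform on $[0,1]^d$, delete all edges when the sum of the first coordinates has fractional part below $1/t$. For nested samples this happens infinitely often, so almost sure convergence fails. If $P,Q$ are uniform on disjoint cubes and $m=n$, match the first cube to its complement when it holds exactly half of the points. Then $T_t=1$ while $\tau=0$. The conclusions of \citet{AP} for optimal and greedy matchings do hold, and follow from Corollary~\ref{cor:mat} below.
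\end{rem}

\subsection{The rate function}

We call $\cG$ \emph{local} if all total degrees are at most $\kappa\delta$ for a constant $\kappa$, and $\{\ell_t(r)>\eps\delta t\}$ is negligible for all $r,\eps>0$. Then $0\le T_t\le\kappa/2$, and changing one label changes $tT_t$ by at most $\kappa$. Applying Lemma~\ref{lem:short} to the short edges, with $M$ arbitrarily large, shows that
\begin{equation}\label{smooth}
\Big\{\sum_{i\to j}|\phi(Z_i)-\phi(Z_j)|>\eps\delta t\Big\}\text{ is negligible for all Borel }\phi:S\to[0,1]\text{ and }\eps>0.
\end{equation}

For $V\subset[t]$, let $\partial V$ be the set of edges with exactly one endpoint in $V$, and let $\chi_V$ count the edges inside $V$ whose labels differ. Let $\Xi_V(\theta,u)$ be the expectation of $e^{\theta\chi_V/\delta}$ when the graph is fixed and the labels are IID Bernoulli$(u)$. This is an Ising partition function. A continuous function $\psi:\bbR\times[0,1]\to\bbR$ is a \emph{pressure} for $\cG$ if, for each $(\theta,u)$,
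\begin{equation}\label{pressure}
\big|\log\Xi_V(\theta,u)-|V|\psi(\theta,u)\big|\le C|\partial V|/\delta+o(t),
\end{equation}
uniformly over $V$ and over the graphs that $\cG$ produces on $[t]$. Both $C$ and the $o(t)$ term may depend on $(\theta,u)$. We call $\psi$ an \emph{upper pressure} if this holds without the absolute value on the left. Define
\begin{gather*}
H_\theta(a,b)=(a+b)\exp\psi\Big(\theta,\frac a{a+b}\Big),\qquad
\Phi(\theta,s)=\log\int H_\theta(\eta e^s,1-\eta)\dd\mu-ps,\\
\Lambda(\theta)=\inf_s\Phi(\theta,s),\qquad I(x)=\sup_\theta\{\theta x-\Lambda(\theta)\}.
\end{gather*}

\begin{thm}\label{thm:ldp}
Let $\cG$ be local.
\begin{enumerate}
\item[(a)] If $\psi$ is an upper pressure, then $\limsup t^{-1}\log\P(T_t\in F)\le-\inf_FI$ for all closed $F\subset\bbR$.
\item[(b)] If $\psi$ is a continuously differentiable pressure, then also $\liminf t^{-1}\log\P(T_t\in O)\ge-\inf_OI$ for all open $O\subset\bbR$. That is, $T_t$ satisfies the large deviation principle with rate function $I$.
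\end{enumerate}
\end{thm}

The proof rests on the fact that, once the labels are averaged out, the graph disappears on the exponential scale. Fix $\theta,s$, put $\omega=H_\theta(\eta e^s,1-\eta)$, and define $A_t=A_t(\bZ)$ by
\begin{equation}\label{At}
\E_\circ\big[e^{\theta tT_t+sN}\mid\bZ\big]=e^{A_t}\prod_i\omega(Z_i).
\end{equation}

\begin{prp}\label{prp:product}
Let $\cG$ be local and $\eps>0$. If $\psi$ is an upper pressure, then $|A_t|\le Ct$ and $\{A_t>\eps t\}$ is negligible. If $\psi$ is a pressure, then $\{|A_t|>\eps t\}$ is negligible.
\end{prp}

\begin{proof}
Let $u=\eta e^s/(1-\eta+\eta e^s)$ and $u_i=u(Z_i)$. Let $\Xi(u_1,\dots,u_t)$ be the expectation of $e^{\theta\chi/\delta}$ when the graph is fixed and the labels are independent Bernoulli$(u_i)$. Then
\[
A_t=\log\Xi(u_1,\dots,u_t)-\sum_i\psi(\theta,u_i),
\]
which gives $|A_t|\le Ct$.

The function $\Xi$ is affine in $u_i$, and its values at $u_i=0$ and $u_i=1$ differ by a factor of at most $e^{\kappa|\theta|}$. Hence $|\partial\log\Xi/\partial u_i|\le e^{\kappa|\theta|}$. Let $\bar u=\lfloor Ju\rfloor/J$. Since $\psi(\theta,\cdot)$ is uniformly continuous, we can fix an integer $J$ so large that replacing $u$ by $\bar u$ changes $A_t$ by at most $\eps t/2$.

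Let $V_j=\{i:\bar u(Z_i)=j/J\}$ for $0\le j\le J$, and let $K_t$ be the number of edges joining different classes. Deleting these edges changes $\log\Xi$ by at most $|\theta|K_t/\delta$. Afterwards $\Xi$ factors as $\prod_j\Xi_{V_j}(\theta,j/J)$. Since $\sum_j|\partial V_j|=2K_t$, an upper pressure gives
\[
A_t\le\eps t/2+CK_t/\delta+o(t),
\]
and a pressure gives the same bound for $|A_t|$. Finally, $K_t\le J\sum_{i\to j}|\bar u(Z_i)-\bar u(Z_j)|$, and \eqref{smooth} applies.
\end{proof}

We use the G\"artner--Ellis theorem in the following form \citep[Theorems 2.3.6 and 4.5.3]{DZ}. For uniformly bounded real variables $T_t$, the bound in (a) holds if $\limsup t^{-1}\log\E e^{\theta tT_t}\le\Lambda(\theta)$ for all $\theta$. The bound in (b) holds if the limit exists, equals $\Lambda$, and is differentiable on $\bbR$.

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
Let $\nu$ be the probability measure proportional to $\omega\mu$. By \eqref{At},
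\begin{equation}\label{mgf}
\E_\circ e^{\theta tT_t+s(N-pt)}=e^{t\Phi(\theta,s)}\int e^{A_t}\dd\nu^{\otimes t}.
\end{equation}
The function $\omega$ is bounded away from $0$ and $\infty$, so $\nu^{\otimes t}\le C^t\mu^{\otimes t}$, and negligible events remain so under $\nu^{\otimes t}$. By Proposition~\ref{prp:product}, the last integral is at most $e^{o(t)}$ in case (a), and equals $e^{o(t)}$ in case (b).

Let $\P_*$ be the probability measure proportional to $e^{\theta tT_t+sN}\P_\circ$. By \eqref{cond} and \eqref{mgf},
\begin{equation}\label{identity}
\E e^{\theta tT_t}=e^{t\Phi(\theta,s)+o(t)}\,\P_*(N=m)\int e^{A_t}\dd\nu^{\otimes t}.
\end{equation}
As $s$ is arbitrary, $\limsup t^{-1}\log\E e^{\theta tT_t}\le\Lambda(\theta)$. This proves (a).

For (b), suppose first that $P$ and $Q$ are mutually singular, so that $\eta\in\{0,1\}$ almost everywhere. Taking $V=[t]$ in \eqref{pressure} gives $\psi(\theta,0)=\psi(\theta,1)=0$. Hence $\Phi(\theta,s)=\log(pe^s+q)-ps$ and $\Lambda\equiv0$. The bound just proved gives $\E e^{\theta tT_t}\ge1/\E e^{-\theta tT_t}\ge e^{-o(t)}$, and (b) follows.

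Now suppose that $P$ and $Q$ overlap, and fix $\theta$. The function $\Phi$ is continuously differentiable, and $\Phi(\theta,s)-\log(pe^s+q)+ps$ is bounded in $s$. So $\Phi(\theta,\cdot)$ has a minimizer $s$, at which $\partial_s\Phi=0$. We claim that, for this $s$,
\begin{equation}\label{claim}
\P_*(N=m)=e^{-o(t)}.
\end{equation}

By \eqref{mgf}, $t^{-1}\log\E_*e^{v(N-pt)}\to\Phi(\theta,s+v)-\Phi(\theta,s)$, which is $o(v)$ as $v\to0$. Markov's inequality then gives $N/t\to p$ in $\P_*$-probability.

Under $\P_*$, the law of $\bZ$ has density proportional to $e^{A_t}$ with respect to $\nu^{\otimes t}$. By Proposition~\ref{prp:product}, events of exponentially small $\nu^{\otimes t}$-probability therefore have vanishing $\P_*$-probability. So, with $\P_*$-probability tending to one, at least $\nu(B)t/2$ points lie in $B$. If $Z_i\in B$, then given $\bZ$ and all other labels, the odds of $L_i=1$ are within a factor $e^{\kappa|\theta|}$ of $e^s\eta_i/(1-\eta_i)$. Each value of $L_i$ thus has conditional probability at least a constant $a\in(0,1)$. Revealing these labels one at a time, we see that the number of ones and the number of zeros among them each dominate a binomial variable with success probability $a$.

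Hence there is $c\in(0,1/2)$ such that, for every $\eps\in(0,c)$, the event
\[
\Omega_t=\{|N-m|\le\eps t,\text{ and each label is carried by at least $ct$ points of $B$}\}
\]
has $\P_*(\Omega_t)\to1$. On $\Omega_t$, flip the first $|N-m|$ labels in $B$ of the kind that is in excess. This leaves $\bZ$ and the graph unchanged, and results in $N=m$. Each flip multiplies the conditional probability of the labeling given $\bZ$ by at least $a$. Each labeling is obtained in at most $\sum_{j\le\eps t}\binom tj\le(e/\eps)^{\eps t}$ ways. Therefore
\[
\P_*(N=m)\ge(a\eps/e)^{\eps t}\,\P_*(\Omega_t).
\]
Letting $t\to\infty$ and then $\eps\to0$ proves \eqref{claim}.

By \eqref{identity} and \eqref{claim}, $t^{-1}\log\E e^{\theta tT_t}\to\Lambda(\theta)$ for every $\theta$. In particular $\Lambda$ is finite and convex. It lies below the differentiable function $\Phi(\cdot,s)$ and touches it at $\theta$, so it is differentiable at $\theta$. This proves (b).
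\end{proof}

\subsection{Regular graphs}

We call $\cG$ \emph{regular} if all in-degrees and out-degrees are at most $\delta$ and there are at least $\delta(t-o(t))$ edges, uniformly in the sample. The degree $\delta$ may grow with $t$.

\begin{cor}\label{cor:regular}
If $\cG$ is local and regular, then $\limsup t^{-1}\log\P(T_t\in F)\le-\inf_FI_\mat$ for all closed $F$. Moreover $I_\mat(x)\ge(x-\tau)^2$, so that $T_t\to\tau$ almost surely.
\end{cor}

\begin{proof}
The generalized H\"older inequality of \citet{Fin} states that $\E\prod_eF_e\le\prod_e(\E F_e^k)^{1/k}$ when the $F_e\ge0$ are functions of independent variables, each variable entering at most $k$ of them. Apply it with $k=2\delta$ to the factors $e^{\theta C_{ij}/\delta}$ of the $e(V)$ edges inside $V$. We get
\begin{equation}\label{finner}
\log\Xi_V(\theta,u)\le\frac{e(V)}{\delta}\psi_\mat(\theta,u),\qquad
\psi_\mat(\theta,u)=\tfrac12\log\big(1+w(u)(e^{2\theta}-1)\big).
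\end{equation}
Regularity gives $0\le\delta|V|-e(V)\le|\partial V|+\delta\,o(t)$, so $\psi_\mat$ is an upper pressure. For this choice $H_\theta(a,b)=\sqrt{a^2+2abe^{2\theta}+b^2}$ and $I=I_\mat$, and Theorem~\ref{thm:ldp}(a) applies. By Jensen's inequality and Hoeffding's lemma,
\[
\Lambda(\theta)\le\Phi(\theta,0)\le\tfrac12\log\big(1+\tau(e^{2\theta}-1)\big)\le\theta\tau+\theta^2/4.
\]
Hence $I_\mat(x)\ge(x-\tau)^2$. The Borel--Cantelli lemma gives the last claim.
\end{proof}

\section{Large deviations for matchings}\label{sec:match}

A matching pairs all the points, except one if $t$ is odd. It is regular with $\delta=1$. Its pairs are disjoint, so \eqref{finner} is an equality and $\psi_\mat$ is a pressure. Only locality remains to be checked.

We use an exchange argument of a kind familiar from worst-case bounds for geometric graphs \citep{BE}. Say that $\cG$ has the \emph{exchange property} if for each $r>0$ there is $r'\in(0,r)$ such that, for all samples, no two distinct edges $i\to j$ and $k\to l$ satisfy
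\begin{equation}\label{exchange}
\rho(Z_i,Z_j)>r,\quad\rho(Z_k,Z_l)>r,\quad\rho(Z_i,Z_k)\le r',\quad\rho(Z_j,Z_l)\le r'.
\end{equation}

\begin{prp}\label{prp:local}
A construction with $\delta=1$, total degrees at most $2$ and the exchange property is local.
\end{prp}

\begin{proof}
By separability, $S$ has a countable partition into Borel cells of diameter at most $r'$. Given $v>0$, choose $J$ cells whose union $U$ has $\mu(U)\ge1-v$. By the exchange property, each ordered pair of cells carries at most one edge longer than $r$. Thus $\ell_t(r)\le J^2+2\#\{i:Z_i\notin U\}$. Now apply \eqref{chernoff} to the indicator of $S\setminus U$.
\end{proof}

\subsection{Optimal and greedy matchings}

An \emph{optimal matching} minimizes the sum of $\lambda(\rho(Z_i,Z_j))$ over its pairs, where
\begin{equation}\label{lambda}
\lambda:[0,\infty)\to\bbR\text{ is non-decreasing and }\lambda(r)>\lambda(0+)\text{ for all }r>0.
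\end{equation}
This covers every power $\lambda(r)=r^\alpha$ with $\alpha>0$, and all the costs in \citet{AP}. The \emph{greedy matching} repeatedly pairs the two closest unmatched points.

\begin{cor}\label{cor:mat}
For any optimal matching, for the greedy matching, and for all $P$ and $Q$, the statistic $\chi/t$ satisfies the large deviation principle with rate function $I_\mat$.
\end{cor}

\begin{proof}
Suppose \eqref{exchange} holds. Since $r'<r$, we have $k\ne j$, so the two edges come from different pairs. For an optimal matching, choose $r'$ with $\lambda(r')<\lambda(r)$. Then the pairs $\{i,k\}$ and $\{j,l\}$ would cost strictly less, a contradiction. For the greedy matching, take $r'=r/2$. When the first of the two pairs was formed, $\{i,k\}$ was available and strictly shorter, again a contradiction. Apply Proposition~\ref{prp:local} and Theorem~\ref{thm:ldp}(b).
\end{proof}

In particular, the rate in Corollary~\ref{cor:regular} cannot be improved for any $P$, $Q$ or $S$.

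\subsection{Shortest paths}

Now let $\cG$ be a directed Hamiltonian path of minimum cost, with $\lambda$ as in \eqref{lambda}. It is regular with $\delta=1$, and $\chi+1$ is the number of runs. For $\lambda(r)=r$ this is the statistic of \citet{BMG}, and on the real line it is that of \citet{WW}.

\begin{cor}\label{cor:path}
For shortest paths, $\chi/t$ satisfies the large deviation principle with the rate function $I=I_\run$ obtained from $H_\theta(a,b)=\frac12\big(a+b+\sqrt{(a-b)^2+4abe^{2\theta}}\big)$.
\end{cor}

\begin{proof}
Choose $r'$ with $\lambda(r')<\lambda(r)$. If \eqref{exchange} holds with $i\to j$ coming first along the path, then reversing the segment from $j$ to $k$ lowers the cost. So $\cG$ has the exchange property and is local.

The number $H_\theta(a,b)$ is the largest eigenvalue of the transfer matrix
\[
W(a,b)=\begin{pmatrix}a&e^\theta\sqrt{ab}\\ e^\theta\sqrt{ab}&b\end{pmatrix}.
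\]
A path with $k$ vertices has partition function $v^\top W(u,1-u)^{k-1}v$, where $v=(\sqrt u,\sqrt{1-u})^\top$. Its logarithm is $k\log H_\theta(u,1-u)+O(1)$ uniformly in $k$, by the Perron--Frobenius theorem if $0<u<1$ and trivially otherwise. A set $V$ induces at most $|\partial V|+1$ paths. So the smooth function $\log H_\theta(u,1-u)$ is a pressure.
\end{proof}

\section{Rate of convergence for matchings}

Although the dimension is absent from the rate function, it governs the typical size of $T_t-\tau$. It does so through
\[
R_t=\frac1t\sum_{i\to j}(\eta_i-\eta_j)^2 .
\]

\begin{thm}\label{thm:clt}
Let $\cG$ be an optimal or greedy matching. Assume that $P$ and $Q$ overlap and that $m=pt+o(\sqrt t)$.
\begin{enumerate}
\item[(a)] The variable $\sqrt t\,(T_t-\tau-R_t)$ converges in distribution to $\mathcal N(0,\sigma^2)$, where
\[
\sigma^2=2\tau-\tau^2-\int w(\eta)^2\dd\mu-\frac1{pq}\Big(\int w(\eta)(q-\eta)\dd\mu\Big)^2>0.
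\]
\item[(b)] Suppose that $S$ is a bounded Borel subset of Euclidean $\bbR^d$ and that $\eta$ is Lipschitz. For an optimal matching, suppose also that $\lambda$ is strictly increasing, or that $\lambda(r)\asymp r^\alpha$ as $r\to0$ for some $\alpha>0$. Then $R_t\le C(t^{-2/d}+t^{-1}\log t)$. Hence $\sqrt t\,(T_t-\tau)\to\mathcal N(0,\sigma^2)$ if $d\le3$.
\item[(c)] Suppose in addition that $\mu$ has a Lebesgue density and $\mu(\nabla\eta\ne0)>0$, where $\eta$ is extended to a Lipschitz function on $\bbR^d$. Then $t^{2/d}R_t$ is bounded away from $0$ in probability. Hence the normal limit in (b) fails if $d\ge4$. If $d\ge5$, then $t^{2/d}(T_t-\tau)$ is bounded away from $0$ and $\infty$ in probability.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $U=\sqrt t\,(T_t-\tau-R_t)$ and $U'=(N-m)/\sqrt t$, and work first under $\P_\circ$. Since $h_{ij}=\frac12w(\eta_i)+\frac12w(\eta_j)+(\eta_i-\eta_j)^2$,
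\[
(U,U')=\frac1{\sqrt t}\sum_i\big(w(\eta_i)-\tau,\ \eta_i-p\big)+\frac1{\sqrt t}\sum_{\text{pairs }\{i,j\}}\big(2C_{ij}-2h_{ij},\ L_i+L_j-\eta_i-\eta_j\big)+o(1).
\]
The first sum has IID terms. As in \citet{MAZB}, we treat the second conditionally on $\bZ$, when its terms are independent, centered and bounded. Their covariances are polynomials in $(\eta_i,\eta_j)$. So, by \eqref{smooth} and the law of large numbers, the conditional covariance of the second normalized sum converges in probability to
\[
\int\begin{pmatrix}2w(1-w)&w(1-2\eta)\\ w(1-2\eta)&w/2\end{pmatrix}\mathrm{d}\mu,\qquad w=w(\eta).
\]
The integrand has determinant $w^3$, so it is positive definite on $B$. By Lindeberg's theorem, the conditional characteristic function converges in probability to the corresponding Gaussian one. Thus $(U,U')$ has a centered normal limit under $\P_\circ$. Its covariance $\Sigma$ is the sum of the two covariances, and is positive definite:
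\[
\Sigma_{11}=2\tau-\tau^2-\int w^2\dd\mu,\qquad\Sigma_{12}=\int w\,(q-\eta)\dd\mu,\qquad\Sigma_{22}=pq.
\]

To condition on $N=m$, we use Fourier inversion as in \citet{Bar}:
\begin{equation}\label{bartlett}
\E e^{\mathrm ixU}=\int_{-\pi\sqrt t}^{\pi\sqrt t}\E_\circ e^{\mathrm ixU+\mathrm iyU'}\dd y\Big/\int_{-\pi\sqrt t}^{\pi\sqrt t}\E_\circ e^{\mathrm iyU'}\dd y.
\end{equation}
Fix $x$. Given $\bZ$, the modulus of the characteristic function is a product over pairs. For a pair inside $B$, the labelings $(0,0)$ and $(0,1)$ each have probability at least $\zeta^2$, and their phases differ by $(2x+y)/\sqrt t$. This is at most $3\pi/2$ in absolute value for large $t$, so the pair contributes a factor at most $\exp(-c(2x+y)^2/t)$. By Hoeffding's inequality and \eqref{smooth} for the indicator of $B$, there are at least $ct$ such pairs, except with exponentially small probability. Hence, for large $t$,
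\[
\big|\E_\circ e^{\mathrm ixU+\mathrm iyU'}\big|\le e^{-c(2x+y)^2}+e^{-ct},\qquad|y|\le\pi\sqrt t.
\]
We may therefore pass to the limit in both integrals in \eqref{bartlett}. The ratio tends to $\exp\{-\frac12(\Sigma_{11}-\Sigma_{12}^2/\Sigma_{22})x^2\}$, as required.

(b) Under the stated conditions, the proof of Corollary~\ref{cor:mat} allows $r'=cr$ for all $r\le\operatorname{diam}S$. Take a grid of cubes of diameter $cr$. There are $O(r^{-d})$ ordered pairs of cubes that meet $S$ and lie within distance $2r$ of each other. So at most $Cr^{-d}$ edges have length in $(r,2r]$. Summing over dyadic scales gives $\ell_t(r)\le Cr^{-d}$ and
\[
\sum_{i\to j}\|Z_i-Z_j\|^2\le t^{1-2/d}+C\sum_{k\ge0:\ 2^kt^{-1/d}\le\operatorname{diam}S}(2^kt^{-1/d})^{2-d}\le C(t^{1-2/d}+\log t).
\]
Since $\eta$ is Lipschitz, the bound on $R_t$ follows.

(c) Let $F$ be the set where $\nabla\eta$ exists and is nonzero, and put $c_0=\mu(F)/4$. Fix $a$ so large that $\ell_t(at^{-1/d})\le c_0t$. For $\eps>0$, let
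\[
G_t(z)=\{y:\|y-z\|\le at^{-1/d},\ |\eta(y)-\eta(z)|\le\eps t^{-1/d}\}.
\]
Call $i$ flat if $Z_i\in F$ and another observation lies in $G_t(Z_i)$. As $P,Q\le C\mu$, the expected proportion of flat indices is at most $C\int_F\min\{1,t\mu(G_t(z))\}\dd\mu(z)$. If $z\in F$ is a Lebesgue point of the density $\varphi$ of $\mu$, then
\[
t\mu(G_t(z))\to\varphi(z)\operatorname{vol}\{v:\|v\|\le a,\ |\nabla\eta(z)\cdot v|\le\eps\},
\]
and this limit vanishes as $\eps\to0$. By dominated convergence and Markov's inequality,
\[
\lim_{\eps\to0}\limsup_{t\to\infty}\P(\text{more than $c_0t$ indices are flat})=0.
\]
With probability tending to one, more than $3c_0t+1$ points lie in $F$. If in addition at most $c_0t$ indices are flat, then at least $c_0t$ edges have $|\eta_i-\eta_j|>\eps t^{-1/d}$, and $R_t\ge c_0\eps^2t^{-2/d}$. This proves the first claim.

For $d\ge4$, it follows that $\liminf\E\arctan(U+\sqrt tR_t)>\lim\E\arctan U=0$, which excludes a centered normal limit. For $d\ge5$, we have $t^{2/d}(T_t-\tau-R_t)\to0$ in probability by (a), and the two bounds on $R_t$ finish the proof.
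\end{proof}

\section{Error exponents against all (fixed) alternatives}

Call a test \emph{calibrated} if, for some sequence $\eps_t\to0$, it rejects when $T_t<2pq-\eps_t$ and accepts when $T_t>2pq+\eps_t$. The test considered by \citet{AP} is calibrated.

For a regular graph, so is the permutation test at any fixed level $\alpha\in(0,1)$, which for matchings is Rosenbaum's exact test. Indeed, under a uniformly random labeling with $N=m$, the mean of $T_t$ is $2pq+o(1)$. Each edge meets at most $4\delta$ edges, and the indicators $C_{ij}$ of disjoint edges have covariance $O(1/t)$. So the variance of $T_t$ is $O(1/t)$, uniformly in the graph, and Chebyshev's inequality applies.

Let $\beta_t$ be the probability of accepting under $(P,Q)$, and put
\[
E_\mat=I_\mat(2pq),\qquad E_{\rm opt}=-\log\int f^pg^q\dd\mu .
\]
The second quantity is the optimal exponent for two-sample testing, which kernel tests attain \citep{ZCCY}.

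For comparison we also define a \emph{block graph}. Let $k=k_t\to\infty$ with $2\le k=o(t)$. Among the remaining points, pick one whose $(k-1)$-th nearest remaining neighbor is closest, and remove it together with those $k-1$ neighbors as a block. Repeat until fewer than $k$ points remain, and join any two points of the same block in both directions. This graph is regular with $\delta=k-1$. Its isomorphism type does not depend on the data, so the null law of $\chi$ is distribution-free, as it is for matchings.

\begin{thm}\label{thm:exp}
Let $P\ne Q$.
\begin{enumerate}
\item[(a)] For a calibrated test based on an optimal or greedy matching,
\[
-t^{-1}\log\beta_t\to E_\mat\ge(2pq-\tau)^2>0 .
\]
For shortest paths the limit is $I_\run(2pq)$. Both limits are finite exactly when $P$ and $Q$ overlap.
\item[(b)] For a calibrated test based on any local regular graph, $\liminf(-t^{-1}\log\beta_t)\ge E_\mat$.
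\item[(c)] Any sequence of tests of level $\alpha<1$ has $\limsup(-t^{-1}\log\beta_t)\le E_{\rm opt}$. The block graph is local, and its permutation test has $-t^{-1}\log\beta_t\to E_{\rm opt}$.
\end{enumerate}
\end{thm}

So the exponents of permutation tests on local regular graphs lie between $E_\mat$ and $E_{\rm opt}$, and both ends are attained. The crossmatch test is at the lower end against every alternative.

\begin{proof}
(a) Let $I$ be $I_\mat$ or $I_\run$. It is nonnegative, convex and lower semicontinuous, and $I(\tau)=0$ because $T_t\to\tau$. So $I$ is non-decreasing on $[\tau,\infty)$. For $\eps>0$ and large $t$,
\[
\P(T_t>2pq+\eps)\le\beta_t\le\P(T_t\ge2pq-\eps).
\]
For small $\eps$, all limit points of $-t^{-1}\log\beta_t$ therefore lie between $I(2pq-\eps)$ and $I(2pq+2\eps)$. If $P$ and $Q$ are mutually singular, then $\Lambda\equiv0$ and both values are infinite.

Otherwise, note that $H_\theta(a,b)\ge\max\{a,b,e^\theta\sqrt{ab}\}$ in both cases. For $0\le x\le2\min(p,q)$, averaging with weights $p-x/2$, $q-x/2$ and $x$ gives
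\[
\Phi(\theta,s)\ge\log(\zeta\mu(B))+\max\{s,0,\theta+s/2\}-ps\ge\log(\zeta\mu(B))+\theta x .
\]
So $I$ is finite on $[0,2\min(p,q)]$, and hence continuous at the interior point $2pq$. Let $\eps\to0$. The lower bound on $E_\mat$ is from Corollary~\ref{cor:regular}.

(b) Use the same upper bound on $\beta_t$, together with Corollary~\ref{cor:regular}.

(c) The first claim is the usual change of measure behind Stein's lemma. Assume $E_{\rm opt}<\infty$, and let $\nu$ have density $e^{E_{\rm opt}}f^pg^q$ with respect to $\mu$. When both samples come from $\nu$, the test accepts with probability at least $1-\alpha$. Since $f$ and $g$ are bounded, $\log f$ and $\log g$ are $\nu$-integrable. By the law of large numbers under $\nu$, the log-likelihood ratio of $(P,Q)$ to $(\nu,\nu)$, divided by $t$, tends to $-E_{\rm opt}$. Hence $\beta_t\ge\exp(-tE_{\rm opt}-o(t))$.

For the block graph, take $J$ cells of diameter at most $r/2$ with union $U$, as in Proposition~\ref{prp:local}. As long as some cell holds $k$ remaining points, the next block has diameter at most $r$. So at most $Jk+\#\{i:Z_i\notin U\}$ points lie in blocks of larger diameter. By \eqref{chernoff}, the event that there are more than $\eps t$ such points is negligible, for all $r,\eps>0$. In particular the graph is local.

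Let $x_j$ be the proportion of $X$'s in block $j$. Then $\chi=2k^2\sum_jx_j(1-x_j)$ and $k\sum_j(x_j-p)=o(t)$, so that, uniformly,
\[
T_t=2pq-\frac{2k}t\sum_j(x_j-p)^2+o(1).
\]
Acceptance therefore forces $k\sum_j|x_j-p|=o(t)$.

Let $\phi:S\to\bbR$ be bounded and Lipschitz. If block $j$ has diameter at most $r$, the sum of $(L_i-p)\phi(Z_i)$ over it is at most $Ck(|x_j-p|+r)$ in absolute value. Taking $r$ small, we find that for every $\eps>0$, acceptance implies $\sum_i(L_i-p)\phi(Z_i)\ge-\eps t$ outside a negligible event. This sum equals $q\sum_i\phi(X_i)-p\sum_j\phi(Y_j)$. Applying Markov's inequality to its exponential and letting $\eps\to0$ gives
\[
\limsup t^{-1}\log\beta_t\le p\log\int e^{q\phi}f\dd\mu+q\log\int e^{-p\phi}g\dd\mu .
\]
By approximation in $L^1(\mu)$, this holds for all bounded Borel $\phi$. Take $\phi$ to be $\log(g/f)$ truncated at $\pm M$, and let $M\to\infty$. Both integrals tend to $\int f^pg^q\dd\mu$ by dominated convergence.
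\end{proof}

Near the null hypothesis the two ends are of different orders. Let $\gamma=1-\tau/(2pq)$ be the Henze--Penrose divergence.

\begin{cor}
Fix $p$. Along any sequence of alternatives with $\gamma\to0$, we have $E_\mat\sim\gamma^2/4$, while $E_{\rm opt}\ge pq\gamma/2$. In particular $E_\mat/E_{\rm opt}\to0$.
\end{cor}

\begin{proof}
We have $\int(\eta-p)^2\dd\mu=pq\gamma$. So the function $\Phi$ for matchings converges, locally uniformly with all its derivatives, to its value for $\eta\equiv p$. At the origin, that limit has
\[
\Phi_s=0,\quad\Phi_{ss}=pq,\quad\Phi_{\theta s}=2pq(q-p),\quad\Phi_{\theta\theta}=4pq(1-2pq).
\]
The function $\Phi$ is convex, being a limit of convex functions by \eqref{mgf}. Its minimizer in $s$ therefore tends to $0$ as $(\theta,\gamma)\to0$. The implicit function theorem then gives $\Lambda''(\theta)=\Phi_{\theta\theta}-\Phi_{\theta s}^2/\Phi_{ss}\to8p^2q^2$. Also $\Lambda(0)=0$ and $\Lambda'(0)=\tau$. Hence
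\[
E_\mat=I_\mat(\tau+2pq\gamma)\sim\frac{(2pq\gamma)^2}{16p^2q^2}=\frac{\gamma^2}4 .
\]
Finally, Pinsker's inequality gives $f^pg^q\le e^{-2(\eta-p)^2}\le1-(\eta-p)^2/2$. Integrating yields the bound on $E_{\rm opt}$.
\end{proof}

\end{document}
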